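# An Additive Approximation Scheme for Robust Simplifications under Convolutional Time Series Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Telle, Ferri and Håvardstun explain the decision of a time series classifier by a straight-line simplification that keeps the class and minimizes $\alpha\cdot\text{error}+\beta\cdot\text{segments}+\gamma\cdot\text{fragility}$. Fragility is the probability that a random perturbation changes the class. Their polynomial-time guarantee requires that few simplifications are nearly optimal for error and simplicity. We remove this condition, at an additive loss of $\varepsilon\gamma$, for classifiers that average local features over time and apply a linear layer, such as fully convolutional networks.

For length $n$, receptive field $r$, $C$ classes and arbitrary integer-valued features bounded by $M$, our randomized algorithm takes time $M^{O(C)}(n2^r)^{(C/\varepsilon)^{O(C)}}$. It relaxes neither the class constraint nor the decision boundary. For two classes the time can be made polynomial in $\log M$, with an inverse-polynomial slack in the error and in the unperturbed score. The main tool is a sparse cover of the distributions of path weights when adjacent arcs have dependent random weights. Under the randomized Exponential Time Hypothesis, no polynomial-time scheme exists for superlogarithmic receptive fields, for max pooling over many channels, or for arbitrary dilations.

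**Keywords:** Time Series, XAI, Simplification, Robustness, Approximation Scheme

## 1. Introduction

Time series are hard for people to read, and so are the neural networks that classify them. One way to explain a decision is to replace the series by a few straight-line segments that the classifier treats in the same way. Telle, Ferri and Håvardstun [1] made this an optimization problem. An Optimal Robust Simplification (ORS) has the class of the original series and balances squared error, number of segments and robustness, with weights $\alpha,\beta,\gamma$.

Their algorithm first lists the simplifications that are cheapest for error and simplicity, and then tests each for robustness. Its polynomial-time guarantee needs a gap condition: for some constant $c$, the $n^c$-th simplification on the list must cost at least $\gamma$ more than the first. This fails in their own experiments. For a series of length 96 from ECG200, a list of one million gave a gap smaller than both values of $\gamma$ they used. They observe that robustness lacks the optimal substructure needed for dynamic programming, and leave such cases to future work.

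We show that robustness can be included in the dynamic program for the architecture used in [1]. We only assume that each class score is a sum of features, each reading $r$ consecutive time steps. The features may be arbitrary functions with integer values bounded by $M$.

Suppose that $\varepsilon$ and the number of classes are fixed, $r=O(\log n)$, and $M$ is polynomial in $n$. Theorem 3 then computes, in randomized polynomial time, a list with the following property. For *every* simplification, the list contains one with the same class, the same number of segments, no larger error, and fragility within $\varepsilon$. One list therefore solves ORS to within $\varepsilon\gamma$ for all choices of the three weights. The number of segments is unrestricted.

There are three obstacles. Neighbouring segments share a perturbed pivot, so their contributions to the score are dependent. These contributions can be large and nearly cancel, as they do for a filter that takes differences. Finally, the decision is an exact threshold, and the score may have an atom on it.

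We measure the randomness of the score by resampling one noise variable at a time, so that cancelling terms are not counted. This gives a scale below which the score has no significant structure. At that scale we can freeze a sparse set of noise variables, which splits the score into independent blocks. A fixed number of blocks and additive statistics then determine its distribution approximately.

The same method finds near-optimal probabilistic sufficient reasons for these classifiers (Corollary 1). Theorem 4 gives conditional lower bounds for several natural extensions. Our exponents are large, and we make no claim of practical speed.

We next discuss related work and fix definitions. Section 4 gives the algorithm and its analysis, and Section 5 its reach and limits.

## 2. Related Work

The ORS problem was introduced in [1] and tested on the fully convolutional network (FCN) of Wang et al. [2]. Håvardstun et al. [3] compare simplification algorithms by their complexity and loyalty, mainly with the Rocket classifier [4]. They use the algorithm of [1] without its robustness term.

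Robustness to random changes also defines probabilistic sufficient reasons. Wäldchen et al. [5] show that these are hard to find, even approximately, for general networks. Subercaseaux et al. [6] give an efficient approximation for linear models. Bassan et al. [7] and Refaeli et al. [8] study worst-case sufficient reasons for neural additive models. We know of no earlier approximation scheme for either problem on convolutional networks.

Our path problem belongs to stochastic combinatorial optimization. For independent Gaussian arc lengths, Nikolova et al. [9] maximize the probability of meeting a deadline in time $n^{O(\log n)}$. Li and Deshpande [10] and Li and Yuan [11] give additive schemes for general independent nonnegative weights, but relax the threshold by a factor $1+\varepsilon$. De [12] keeps the threshold exact in stochastic knapsack, for independent sizes that are Bernoulli, have a small common support, or are hypercontractive. Theorem 2 allows dependence between adjacent arcs, signed weights and exact thresholds. With polynomially bounded weights it handles any fixed number of thresholds at once.

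We use several known ideas. Listing heavy terms and summarizing light ones by an additive signature follows [11] and the sparse covers of Daskalakis and Papadimitriou [13]. Combining anti-concentration with an infinitely divisible approximation goes back to Kolmogorov [14], and De [12] uses anti-concentration to keep a threshold exact. The operator form of Poisson approximation is due to Le Cam [15]. Our cuts combine Bernstein's blocking method with Baker's shifting technique [16]. Local measures of randomness that ignore telescoping terms appear in the work of Dolgopyat and Sarig on Markov chains [17].

## 3. Standard definitions

A time series is a vector $ts=(y_1,\dots,y_n)$ of rationals. A set $S=\{i_1<\dots<i_{k+1}\}$ of time steps, with $k\ge1$, defines a *simplification* $sts_S$. Consecutive selected points are joined by lines, and the first and last lines are prolonged to times $1$ and $n$. We write $k(S)=k$, and $err(S)$ for the squared Euclidean distance between $ts$ and $sts_S$.

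The *pivots* of $S$ are at times $1,i_2,\dots,i_k,n$. A *perturbation* adds an independent random number to the value at each pivot and interpolates linearly. In [1] the noise is uniform on an interval. Our algorithm accepts any noise distribution that it can sample.

For a classifier $h$, let $frag(S)$ be the probability that a perturbation gets a class other than $h(ts)$. We call $S$ *loyal* if $h(sts_S)=h(ts)$. The set of all time steps is loyal.

A *pooled classifier* with $C$ classes, receptive field $r\le n$ and feature bound $M\ge2$ has scores

$$f_\ell(z)=\sum_{t=1}^{n-r+1}\varphi_{\ell,t}(z_t,\dots,z_{t+r-1}),\qquad \ell=1,\dots,C,$$

where the features $\varphi_{\ell,t}$ are measurable functions into $\{-M,\dots,M\}$. It returns the class of largest score, breaking ties by smallest index.

Consider a network of convolutional layers with fixed-point outputs, followed by exact global average pooling and a linear layer. After rescaling, it is a pooled classifier, because the linear layer commutes with the average. This holds for any number of channels. The FCN of [2] has $r=14$.

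Put $d=C-1$ and $\ell^*=h(ts)$. The *margin* of $z$ is $mar(z)=(f_{\ell^*}(z)-f_\ell(z))_{\ell\ne\ell^*}\in\mathbb Z^d$. There is a $\theta^*\in\{0,1\}^d$ such that $h(z)=\ell^*$ exactly when $mar(z)\ge\theta^*$. Inequalities between vectors are coordinatewise.

Drawing a noise value and evaluating a feature on a perturbed window count as one step each. Running times omit a factor polynomial in the bit length of the series and of the costs.

We use Esseen's form of the Kolmogorov–Rogozin inequality [18]. Let $W_j$ be independent real random variables, with independent copies $W_j'$. For every interval $J$ of length $\lambda>0$,

$$\Pr\Big[\sum_jW_j\in J\Big]\le A_0\Big(\sum_j\mathbb E\min\{1,(W_j-W_j')^2/\lambda^2\}\Big)^{-1/2},\tag{1}$$

where $A_0$ is an absolute constant.

## 4. An Algorithm for Near-Optimal Robust Simplifications

**Definition 1** ([1]). *For $\alpha,\beta,\gamma\ge0$, let*

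$$val(S)=\alpha\cdot err(S)+\beta\cdot k(S)+\gamma\cdot frag(S),$$

*and let $opt$ be the minimum of $val(S)$ over all loyal $S$.*

We first translate this into a problem about paths. We then show that a short signature determines the distribution of a path's weight approximately, and run a dynamic program over signatures. Throughout, $\varepsilon\le1/2$, and we may assume that $1/\varepsilon$ is an integer.

### 4.1. From simplifications to paths

**Definition 2.** *A noisy graph of size $N$ and dimension $d$ is a directed acyclic graph with a source, a sink, at most $N$ vertices and at most $N$ arcs. Each vertex $v$ has an independent uniform variable $U_v\in\{1,\dots,Q\}$, where $Q\le N$. Each arc $uv$ has a table $g_{uv}:\{1,\dots,Q\}^2\to\mathbb Z^d$. The weight of a source-to-sink path $P$ is*

$$X_P=\sum_{uv\in P}g_{uv}(U_u,U_v).$$

From now on, paths run from source to sink unless we call them partial.

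**Lemma 1.** *For a pooled classifier we can construct a noisy graph of size $N=(n2^r/\varepsilon)^{O(1)}$, with table entries bounded by $2nM$, in randomized time polynomial in $N$ and $\log M$. It has these properties.*

1. *Its paths correspond bijectively to the sets $S$, and each has at most $n$ arcs.*
2. *The quantities $err(S)$, $k(S)$ and $mar(sts_S)$ are sums of known arc contributions. The contributions to $err$ are nonnegative.*
3. *With probability at least $1-2^{n+1}e^{-4n}$, every $S$ and its path $P$ satisfy $|\Pr[X_P\ge\theta^*]-(1-frag(S))|\le\varepsilon$.*

**Proof.** Split the time axis into *cells* of $r$ steps, the last possibly shorter. For each cell draw $q=2n/\varepsilon^2$ independent noise vectors, each with one entry per time step. An *empirical perturbation* chooses one of these vectors uniformly and independently for each cell, and applies its entries at the pivots.

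Fix $S$, and give each cell $c$ a shift $s_c\in\mathbb Z_q$. For $l\in\mathbb Z_q$, consider the perturbation that uses vector $l+s_c$ in each cell $c$. These are $q$ independent true perturbations. The empirical fragility is the average, over all shifts, of the fraction of them that are misclassified. By convexity of the exponential function, Hoeffding's bound also holds for this average [19]. So it differs from $frag(S)$ by more than $\varepsilon$ with probability at most $2e^{-2q\varepsilon^2}=2e^{-4n}$. We take a union bound over the fewer than $2^n$ sets $S$.

It remains to build a graph in which $X_P$ is distributed as the margin of an empirical perturbation. We build one for each choice of the first two and last two elements of $S$, and identify their sources and their sinks. Such a choice fixes the values at the pivots $1$ and $n$. It also makes every time step a compulsory, forbidden or optional pivot.

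Call the nonempty set of pivots in a cell a *letter*. A pivot set is then a word, whose validity can be checked on consecutive letters. Assign each time step $t$, and the window starting at $t$, to the letter containing the last pivot at or before $t$. Assign each segment to the letter containing its left pivot.

A window depends on the pivots inside it and on at most one further pivot on each side. It meets at most two cells. So it depends only on its own letter and the next three.

Divide the word into consecutive *groups* of three letters, the last possibly shorter. The vertices of the graph are the possible groups, and arcs join groups that can be consecutive. The source has arcs to the groups containing time $1$. The groups containing time $n$ have arcs to the sink.

Let $Q=q^3$, so that $U_v$ chooses a noise vector for each letter of $v$. Everything assigned to a group is determined by that group, its successor and their two noise variables. We put it on the arc between them. Different groups on a path use different cells, so $X_P$ has the required distribution. There are at most $n2^r$ letters, which gives the size bound. □

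### 4.2. Removing the dependence: scales, cuts and anchors

In this subsection and the next, $O(\cdot)$ hides absolute constants. Set

$$K=(d/\varepsilon)^2,\qquad B=(d/\varepsilon)^4,\qquad \Lambda=4dKB.$$

Number the vertices of a path by positions $0,1,2,\dots$, and write its weight as a function $X(U)$ of their variables $U=(U_0,U_1,\dots)$. Let $\Delta_j$ be $X(U)$ minus the value obtained when $U_j$ is replaced by an independent copy. For each coordinate $i$, put

$$I_i(\lambda)=\sum_j\mathbb E\min\{1,\Delta_{j,i}^2/\lambda^2\}.$$

The *critical scale* $\lambda_i$ is the least $\lambda\in\{1,2,4,\dots\}$ with $I_i(\lambda)\le K$. If the table entries are bounded by $M_0$, then $|\Delta_{j,i}|\le4M_0$. So there are $O(\log(NM_0))$ possible values of $\lambda_i$.

**Lemma 2.** *If $\lambda_i>1$, then $\Pr[X_i\in J]=O(\varepsilon/d)$ for every interval $J$ of length $\lambda_i$.*

**Proof.** By minimality, $I_i(\lambda_i)\ge I_i(\lambda_i/2)/4>K/4$. Either the even or the odd positions contribute at least $K/8$ to this sum. Call these positions *free*, and condition on the variables at the others.

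Every arc has exactly one free end. So $X_i$ is now a sum of independent variables $W_j$, one per free position, and $W_j-W_j'$ is distributed as $\Delta_{j,i}$. By (1), the conditional probability of $X_i\in J$ is at most $A_0\Xi^{-1/2}$, where

$$\Xi=\sum_{j\text{ free}}\xi_j,\qquad \xi_j=\mathbb E\big[\min\{1,\Delta_{j,i}^2/\lambda_i^2\}\mid U_{j-1},U_{j+1}\big].$$

Each $\xi_j$ lies in $[0,1]$, and two of them are independent unless their free positions are consecutive. Hence $\operatorname{Var}\Xi\le3\,\mathbb E\Xi$. Since $\mathbb E\Xi\ge K/8$, Chebyshev's inequality gives $\Pr[\Xi<K/16]\le96/K$. Therefore $\Pr[X_i\in J]\le4A_0/\sqrt K+96/K=O(\varepsilon/d)$. □

Now fix any scales $\lambda_1,\dots,\lambda_d$. Write $\bar y=(y_i/\lambda_i)_i$, and let $\tau$ clip each coordinate to $[-1,1]$. The *mass* and *centre* of a random vector $Y$ are

$$m(Y)=\mathbb E\|\tau(\bar Y)\|_2^2,\qquad \mu(Y)=\mathbb E\,\tau(\bar Y).$$

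Clipping changes $\bar Y$ with probability at most $m(Y)$. Also, for arbitrarily dependent vectors,

$$m(Y_1+\dots+Y_s)\le s\sum_l m(Y_l).\tag{2}$$

Indeed, $\min\{1,(\sum_lu_l)^2\}\le s\sum_l\min\{1,u_l^2\}$. This is clear if some $|u_l|\ge1$, and otherwise follows from Cauchy–Schwarz.

A *marking* of a path consists of a residue modulo $B$ and an *anchor* $a_j\in\{1,\dots,Q\}$ for every position $j$. Positions with the chosen residue are *cuts*. Maximal runs of other positions are *blocks*. The *base* of the marked path is $X(a)\in\mathbb Z^d$. For a block $b$ and a cut $j$, define

$$Y_b=X(a\text{ with }a_l\text{ replaced by }U_l\text{ for all }l\in b)-X(a),$$

$$R_j=X(U)-X(U\text{ with }U_j\text{ replaced by }a_j).$$

**Lemma 3.** *For every marking,*

$$X(U)-X(a)=\sum_{b}Y_b+\sum_{j\text{ cut}}R_j.\tag{3}$$

*The $Y_b$ are mutually independent, and so are the $R_j$. At the critical scales of the path, some marking satisfies*

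$$\sum_{j\text{ cut}}m(R_j)\le3\varepsilon^2/d,\qquad \sum_bm(Y_b)\le3dKB.\tag{4}$$

**Proof.** Let $U^\circ$ be $U$ with every cut variable replaced by its anchor. No arc touches two cuts, so $X(U)-X(U^\circ)=\sum R_j$. No arc touches two blocks, so $X(U^\circ)-X(a)=\sum Y_b$. This proves (3).

The vector $Y_b$ depends only on the variables in $b$, and $R_j$ only on $U_{j-1},U_j,U_{j+1}$. As $B\ge3$, both independence claims follow.

At the critical scales, $\sum_jm(\Delta_j)\le dK$. Choose the residue and the anchors uniformly and independently. Averaged over the anchors, $R_j$ is distributed as $\Delta_j$. Each position is a cut with probability $1/B$. So the first sum in (4) has expectation at most $dK/B=\varepsilon^2/d$.

Next, replace the anchors in a block $b$ one at a time. This writes $Y_b$ as a sum of fewer than $B$ terms which, averaged over the anchors, are distributed as the $\Delta_j$ with $j\in b$. By (2), the second sum has expectation at most $dKB$.

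By Markov's inequality, each bound in (4) fails with probability at most $1/3$. So some marking satisfies both. □

Call a marked path *tame* if the two sums in (4) are at most $4\varepsilon^2/d$ and $\Lambda$, respectively. The slack will absorb rounding.

### 4.3. Accommodating robustness: signatures

We compare distributions through a smoothed threshold. Let $\psi(u)=0$ for $u\le-1$ and $\psi(u)=1$ for $u\ge0$. In between, let $\psi(u)=630\int_{-1}^u s^4(1+s)^4\,ds$. Then $\psi$ is nondecreasing and four times continuously differentiable. Put $\Psi(x)=\prod_{i=1}^d\psi(x_i)$.

Let $\|f\|_{(s)}$ be the largest supremum norm of a partial derivative of $f$ of order at most $s$. Then $\|\Psi\|_{(4)}\le c_0$ for an absolute integer constant $c_0$. For a random vector $Y$, define

$$D_Yf(x)=\mathbb Ef(x+\bar Y-\mu(Y))-f(x).$$

These operators commute with each other and with differentiation. The operator $1+D_Y$ averages translates of $f$. So does $e^{sD_Y}=e^{-s}\sum_l s^l(1+D_Y)^l/l!$ for $s\ge0$. Hence neither increases any of our norms.

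**Lemma 4.** *For $s\in\{0,1,2\}$ we have $\|D_Yf\|_{(s)}\le3d\,m(Y)\,\|f\|_{(s+2)}$.*

**Proof.** It suffices to treat $s=0$. Replacing $\bar Y$ by $\tau(\bar Y)$ changes the expectation by at most $2m(Y)\|f\|_{(0)}$. The vector $V=\tau(\bar Y)-\mu(Y)$ has mean zero, and $\mathbb E\|V\|_1^2\le d\,m(Y)$. Taylor's theorem gives $|\mathbb Ef(x+V)-f(x)|\le\frac d2m(Y)\|f\|_{(2)}$. □

Put $\delta=\varepsilon/(d^2\Lambda)$. A block is *heavy* if $m(Y_b)>\delta$, and *light* otherwise. A tame path has at most $\Lambda/\delta$ heavy blocks. Write $D_b=D_{Y_b}$ and $Z_b=\bar Y_b-\mu(Y_b)$, and let

$$L=\sum_{b\text{ light}}D_b,\qquad G=L\Psi.$$

The function $G$ is additive along the path. We now show that a bounded number of its values determine it approximately. Set

$$\Gamma=3c_0d\Lambda,\qquad \kappa=\varepsilon/d,\qquad \omega=\kappa/\Gamma.$$

Note that $1/\omega$ is an integer. By Lemma 4, a tame path has $\|G\|_{(1)}\le\Gamma$. We allow coordinates $\pm\infty$, with $\psi(-\infty)=0$ and $\psi(\infty)=1$.

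The *candidates* for coordinate $i$ are:

- $\pm\infty$ and the multiples of $\omega$ in $[-1,0]$;
- the multiples of $\omega$ within distance $1$ of a possible value of $-Z_{b,i}$, for any block $b$ of any marked path.

A block is described by at most $B+1$ consecutive vertices, including its neighbours, together with their anchors. So there are $N^{O(B)}/\omega$ candidates, whatever the size of the table entries. A *grid* is a product $T=T_1\times\dots\times T_d$, where $T_i$ consists of at most $6/\omega$ candidates for coordinate $i$.

**Lemma 5.** *Every tame marked path has a grid $T$ with the following property. If the function $G'$ of another tame marked path satisfies $|G-G'|\le\kappa$ on $T$, then $\|G-G'\|_{(0)}\le7\varepsilon$.*

**Proof.** Let $H_i(u)$ be the value of $G$ when coordinate $i$ is $u$ and all others are $\infty$. Thus

$$H_i(u)=\sum_{b\text{ light}}\big(\mathbb E\psi(u+Z_{b,i})-\psi(u)\big).$$

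Consider one of the half-lines $[-\infty,-1]$ and $[0,\infty]$, and increase coordinate $i$ of a point $x$ from $u$ to $u'$ within it. Call the new point $x'$. Since $\psi$ is constant on the half-line, $\Psi(x')=\Psi(x)$. Since $\psi$ is nondecreasing with values in $[0,1]$,

$$0\le G(x')-G(x)\le H_i(u')-H_i(u).\tag{5}$$

In particular, $H_i$ is nondecreasing on each half-line. It is also bounded by $\Gamma$, $\Gamma$-Lipschitz, and constant near $\pm\infty$.

Put $\pm\infty$ and the multiples of $\omega$ in $[-1,0]$ into $T_i$. On each half-line, consider every multiple $v$ of $\kappa$ with $\min H_i<v\le\max H_i$. Add to $T_i$ the least multiple $u$ of $\omega$ in that half-line with $H_i(u)\ge v$.

For this point, $H_i(u-\omega)<v$, and hence $H_i(u)<v+\kappa$. As $H_i$ is not constant on $[u-\omega,u]$, the point $u$ is a candidate. In total $|T_i|\le5/\omega+5\le6/\omega$.

Between consecutive points of $T_i$ on a half-line, $H_i$ rises by at most $2\kappa$. Otherwise, the point chosen for the first multiple of $\kappa$ above the lower value would lie strictly between them. Every $T_j$ contains $\infty$, so $|H_i-H_i'|\le\kappa$ on $T_i$. Thus $H_i'$ rises by at most $4\kappa$ between the same points.

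Now take any $x$ and move its coordinates, one at a time, to adjacent grid values. A move within $[-1,0]$ changes each of $G$ and $G'$ by at most $\Gamma\omega=\kappa$. By (5), any other move changes $G$ by at most $2\kappa$ and $G'$ by at most $4\kappa$. Hence $|G(x)-G'(x)|\le6d\kappa+\kappa\le7\varepsilon$. □

**Definition 3.** *Fix scales and a grid $T$. The signature of a marked path consists of the descriptions of its heavy blocks and the following sums, in which every coordinate of every term is rounded down to a multiple of $\varepsilon^2/(dN)$:*

$$\sum_bm(Y_b),\qquad \sum_{j\text{ cut}}m(R_j),\qquad \sigma=\sum_b\mu(Y_b)+\sum_{j\text{ cut}}\mu(R_j),$$

$$\sum_{b\text{ light}}D_b\Psi(x)\quad\text{for each }x\in T.$$

**Theorem 1.** *For every path $P$ there are a tame marking $a$ and a grid, at the critical scales of $P$, with the following property. Every marked path $(P',a')$ with the same signature satisfies, for all $\theta\in\mathbb Z^d$,*

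$$\big|\Pr[X_P-X_P(a)\ge\theta]-\Pr[X_{P'}-X_{P'}(a')\ge\theta]\big|=O(\varepsilon).$$

**Proof.** Take the marking of Lemma 3 and the grid of Lemma 5. Each sum in the signature has at most $N$ terms. So the unrounded sums for $P$ and $P'$ differ by at most $\varepsilon^2/d\le\kappa$ in each coordinate. It follows that $P'$ is tame, that $\|\sigma-\sigma'\|_1\le\varepsilon^2$, and that $\|(L-L')\Psi\|_{(0)}\le7\varepsilon$.

Let $V=X_P-X_P(a)$ and $F(x)=\mathbb E\Psi(x+\bar V)$. Define $V'$ and $F'$ likewise.

*Step 1: the cuts can be dropped.* By (3),

$$\bar V=\sigma+\sum_bZ_b+\sum_{j\text{ cut}}\big(\bar R_j-\mu(R_j)\big).$$

Except with probability $4\varepsilon^2/d$, the last sum equals $\sum_j(\tau(\bar R_j)-\mu(R_j))$. These terms are independent and centred. Their sum therefore has expected squared Euclidean norm at most $4\varepsilon^2/d$, and expected $\ell_1$-norm at most $2\varepsilon$.

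The function $\Psi$ takes values in $[0,1]$ and is $c_0$-Lipschitz for the $\ell_1$-norm. So dropping the last sum changes $F$ by $O(\varepsilon)$. Let $A=\prod_{b\text{ heavy}}(1+D_b)$. Since the blocks are independent,

$$F(x)=\Big(A\prod_{b\text{ light}}(1+D_b)\Psi\Big)(x+\sigma)+O(\varepsilon).$$

*Step 2: the light blocks act through $L$.* We have

$$e^{D_b}-1-D_b=\int_0^1(1-s)e^{sD_b}D_b^2\,ds.$$

Replace the light factors $1+D_b$ by $e^{D_b}$, one at a time. All factors commute and are contractions. By two applications of Lemma 4, the total change is at most

$$\sum_{b\text{ light}}\|D_b^2\Psi\|_{(0)}\le9c_0d^2\sum_{b\text{ light}}m(Y_b)^2\le9c_0d^2\delta\Lambda=O(\varepsilon).$$

Thus $F(x)=(Ae^L\Psi)(x+\sigma)+O(\varepsilon)$, uniformly in $x$.

*Step 3: the smoothed distributions agree.* Steps 1 and 2 used only tameness, so they also apply to $P'$. The heavy blocks of the two paths are the same, so $A'=A$. From

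$$e^L-e^{L'}=\int_0^1e^{sL}e^{(1-s)L'}(L-L')\,ds$$

we get $\|A(e^L-e^{L'})\Psi\|_{(0)}\le7\varepsilon$. Replacing $\sigma'$ by $\sigma$ costs at most $c_0\varepsilon^2$. Hence $\|F-F'\|_{(0)}=O(\varepsilon)$.

*Step 4: the smoothing can be removed.* Let $w=(\lambda_i-1)_i$. For integer vectors $v$ and $\theta$,

$$\mathbf 1[v\ge\theta]\le\Psi(\bar v-\bar\theta)\le\mathbf 1[v\ge\theta-w].$$

Applying this at $\theta$ and at $\theta+w$, together with Step 3, gives

$$\Pr[V\ge\theta+w]-O(\varepsilon)\le\Pr[V'\ge\theta]\le\Pr[V\ge\theta-w]+O(\varepsilon).$$

Compare the outer probabilities with $\Pr[V\ge\theta]$. A coordinate with $\lambda_i=1$ has $w_i=0$ and contributes nothing to the difference. By Lemma 2, every other coordinate contributes $O(\varepsilon/d)$. □

### 4.4. Dynamic programming over signatures

**Theorem 2.** *Consider a noisy graph of size $N$ and dimension $d$, with table entries bounded by $M_0\ge2$. Let each arc have a rational cost and a label in $\{-W,\dots,W\}^{d+2}$, both summed along paths. The following lists can be computed deterministically.*

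*(a) In time $(M_0W)^{O(d)}N^{(d/\varepsilon)^{O(d)}}$, a list that contains, for every path $P$, a path $P'$ with the same label, no larger cost, and*

$$|\Pr[X_{P'}\ge\theta]-\Pr[X_P\ge\theta]|\le\varepsilon\quad\text{for all }\theta\in\mathbb Z^d.$$

*(b) If $d=1$, in time $(W\log M_0)^{O(1)}N^{(1/\varepsilon)^{O(1)}}$, a list that contains, for every path $P$, a path $P'$ with the same label and*

$$\Pr[X_{P'}\ge\theta]\ge\Pr[X_P\ge\theta]-\varepsilon\quad\text{for all }\theta\in\mathbb Z.$$

**Proof.** Try every choice of scales and grid. For each choice, build marked paths vertex by vertex, in topological order. The *state* of a partial marked path records:

- its last $B+1$ vertices and their anchors, or all of them if there are fewer;
- the number of steps to the next cut;
- its label;
- the signature of the blocks and cuts completed so far.

A block or cut is completed when its right neighbour is added, or when the path ends. Its contribution is then determined by the recorded vertices and anchors. So the next state depends only on the current state, the new vertex and its anchor. Discard states with more than $\Lambda/\delta$ heavy blocks.

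For (a), also record the base in the state, and keep the cheapest partial path for each state. For (b), keep the partial path of largest base for each state. Both cost and base are additive, so these choices are optimal for every state. Output the paths kept at the sink.

Given $P$, consider the scales, marking and grid of Theorem 1. The output contains a path $P'$ with the same signature and label. In (a) it has the same base and no larger cost. In (b) its base is at least as large. Theorem 1 gives both claims with $O(\varepsilon)$ in place of $\varepsilon$, and we rescale $\varepsilon$.

For the running time, note that $B$, $\Lambda/\delta$ and $1/\omega$ are polynomial in $d/\varepsilon$. There are $O(\log(NM_0))^d$ choices of scales, $(N^{O(B)}/\omega)^{6d/\omega}$ grids, and $N^{O(B\Lambda/\delta)}$ lists of heavy blocks. The signature has at most $(6/\omega)^d+d+2$ numerical entries, each with $(Nd/\varepsilon)^{O(1)}$ possible values. There are $(NW)^{O(d)}$ labels and, in (a), $(NM_0)^{O(d)}$ bases.

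Each contribution is a rational number, computed exactly by enumerating at most $N^B$ noise outcomes. The arithmetic is polynomial in $\log M_0$. Multiplying these bounds proves the theorem. □

Our algorithm for ORS keeps the two stages of [1], with a different list in the first.

**Stage 1.** Build the graph of Lemma 1 and compute the list of Theorem 2. Add the set of all time steps.

**Stage 2.** Estimate the fragility of each loyal simplification on the list by sampling. Return the one of least estimated value.

**Theorem 3.** *Let $h$ be a pooled classifier with $C$ classes, receptive field $r$ and feature bound $M$. Each of the following holds with probability at least $1-2^{-n}$, simultaneously for all $\alpha,\beta,\gamma\ge0$.*

*(a) In time $M^{O(C)}(n2^r)^{(C/\varepsilon)^{O(C)}}$ we obtain a list that contains, for every $S$, some $S'$ with*

$$k(S')=k(S),\qquad err(S')\le err(S),$$

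$$mar(sts_{S'})=mar(sts_S),\qquad |frag(S')-frag(S)|\le\varepsilon.$$

*Within the same time, Stage 2 returns a loyal simplification of value at most $opt+\varepsilon\gamma$.*

*(b) Let $C=2$ and $0<\eta\le1$. In time $(\eta^{-1}\log M)^{O(1)}(n2^r)^{(1/\varepsilon)^{O(1)}}$ we obtain a list that contains, for every $S$, some $S'$ with*

$$k(S')=k(S),\qquad err(S')\le(1+\eta)\,err(S),$$

$$|mar(sts_{S'})-mar(sts_S)|\le\eta M,\qquad frag(S')\le frag(S)+\varepsilon.$$

*Within the same time, Stage 2 returns a loyal simplification of value at most $(1+\eta)\,val(S)+\varepsilon\gamma$ for every $S$ with $mar(sts_S)>\eta M$.*

**Proof.** For (a), let the cost of an arc be its contribution to the error. Let its label hold its contributions to $k(S)$ and $mar(sts_S)$. Lemma 1 and Theorem 2(a), with $M_0=W=2nM$, give the list with $3\varepsilon$ in place of $\varepsilon$.

For (b), try each value $E$ that occurs as the error of an arc, and delete the arcs of larger error. Label each remaining arc with three integers:

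- its number of segments;
- its error, rounded down in units of $\eta E/n$ (or $0$ if $E=0$);
- its unperturbed margin, rounded down in units of $\eta M/n$.

Thus $W=O(n^2/\eta)$. Apply Theorem 2(b), and take the union of the lists. Given $S$, let $E$ be the largest arc error on its path, so that $E\le err(S)$. Paths have at most $n$ arcs. Equal labels therefore imply errors within $\eta E$ and margins within $\eta M$. This gives the list, again with $3\varepsilon$. If $mar(sts_S)>\eta M$, then $S'$ has positive margin and is loyal.

In Stage 2, use $2n/\varepsilon^2$ fresh perturbations for each distinct simplification. By Hoeffding's inequality, all estimates are within $\varepsilon$, except with probability $2^{n+1}e^{-4n}$. Choosing by estimated value loses at most a further $2\varepsilon\gamma$. The total failure probability is at most $2^{n+2}e^{-4n}\le2^{-n}$. Finally, replace $\varepsilon$ by $\varepsilon/5$. □

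## 5. Reach and limits of the algorithm

### 5.1. Probabilistic sufficient reasons

Another way to explain a decision is to keep a set of time steps and redraw the others independently, from given distributions that can be sampled. The *precision* of the set is the probability that the class is unchanged [5, 6].

**Corollary 1.** *Given a pooled classifier and a size $k$, we can find, with probability at least $1-2^{-n}$, a set of $k$ time steps whose precision is within $\varepsilon$ of the best for that size. The time is as in Theorem 3(a). For two classes it is $(\log M)^{O(1)}(n2^r)^{(1/\varepsilon)^{O(1)}}$.*

**Proof.** Let a vertex be a cell together with the subset of it that is kept. Its noise variable chooses one of $2n/\varepsilon^2$ sampled replacement vectors for the cell. Arcs join consecutive cells, with the source before the first and the sink after the last. Each arc carries the windows that start in its tail cell. Its label is the number of points kept there, and its cost is zero.

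There are $2^n$ sets, so the sampling argument of Lemma 1 applies. Use Theorem 2(a), or 2(b) for two classes. Choose among the listed sets of size $k$ by sampling, as in Stage 2, and rescale $\varepsilon$. □

### 5.2. Lower bounds

The randomized Exponential Time Hypothesis (ETH) says that, for some constant $c>0$, 3-SAT on $m$ variables has no bounded-error algorithm with running time $O(2^{cm})$; see [20].

**Theorem 4.** *Consider two classes, $\alpha=\beta=0$, $\gamma=1$, and noise uniform on $[-\frac14,\frac14]$. Let the features be computable in polynomial time and identical at all time steps. Under randomized ETH, no polynomial-time algorithm finds a loyal simplification of value at most $opt+\frac12$ in any of these cases:*

*(a) $r=1$, and $M$ is written in binary;*

*(b) $M=2$, and $r=r(n)\le n$ is any polynomial-time computable function with $r(n)/\log n\to\infty$;*

*(c) $r=1$, and the score is a bias plus a sum of max-pooled 0/1 features, whose number is part of the input;*

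*(d) the score is a bias plus a sum of 0/1 features, each reading two time steps at an arbitrary dilation.*

*Moreover:*

*(e) for some constant $c>0$, no algorithm achieves $opt+\varepsilon$ in time $n^{O(\varepsilon^{-c})}$, even for $r=2$ and $M=O(n)$.*

**Proof.** We use the series $y_t=b^t$ with $b=10n^3$. At time $t$, the line through the data points at $i$ and $j$ has value

$$\frac{j-t}{j-i}\,b^i+\frac{t-i}{j-i}\,b^j=\sum_lw_lb^l.$$

The coefficient vector $w$ determines $t=\sum_l l\,w_l$. It also determines the bit $x_t=\mathbf 1[t\in S]$, since $t\in S$ exactly when $w$ is a unit vector.

Suppose two coefficient vectors last differ at index $l$. They differ there by at least $1/n^2$. Together they have at most four nonzero entries, each at most $n$ in absolute value. So their values differ by at least $b^l/n^2-4nb^{l-1}\ge1$.

A perturbation moves each value by at most $1/4$, and almost surely by a nonzero amount. Using a table of $O(n^3)$ values, a feature can therefore read from $z_t$ the time $t$, the bit $x_t$, the displacement, and whether the series is perturbed.

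Below, class 1 means that the score is nonnegative, and $ts$ always has class 1. In (b), (c) and (d) we leave two time steps unused, so that the condition $|S|\ge2$ excludes no assignment of the other bits.

(a) Take a Subset Sum instance with positive numbers $s_1,\dots,s_n$ and target $s$, where $\max_t s_t<s\le\sum_t s_t$. Let the score be $\sum_t s_tx_t-s$ on unperturbed series, and its negative on perturbed ones. A loyal $S$ has fragility $0$ if $\sum_t s_tx_t=s$, and fragility $1$ otherwise.

(b) Given a 3-CNF formula on $m$ variables, take the least $n\ge m+2$ with $r(n)\ge m$. Then $n=2^{o(m)}$. The first window contributes $-1$ if the series is perturbed and $x_1,\dots,x_m$ falsify the formula. All other contributions are $0$. Every $S$ is loyal. Its fragility is $0$ if it encodes a satisfying assignment, and $1$ otherwise.

(c) Use one feature for each clause of a 3-CNF formula. It equals $1$ at time $t$ if the series is unperturbed or the value of $x_t$ satisfies the clause. The bias is minus the number of clauses. The conclusion is as in (b).

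(d) Take a Max-Cut instance whose vertices are time steps, with target $s$ at most the number of edges. The feature of dilation $D$ equals $1$ at time $t$ if $\{t,t+D\}$ is an edge and either the series is unperturbed or $x_t\ne x_{t+D}$. The bias is $-s$. Every $S$ is loyal. Its fragility is $0$ if it cuts at least $s$ edges, and $1$ otherwise.

(e) Max-Cut is NP-hard on graphs of maximum degree three [21]. Take such a graph with vertices $1,\dots,\nu$, none isolated, and edges numbered $1,\dots,m$. Put $n=2\nu+1$ and $p=1/(100m^3)$.

The unperturbed score is minus the number of unselected odd time steps. So $S$ is loyal exactly when it contains all odd time steps, and these are then pivots. Let $\chi_v=x_{2v}$. The window $(2v-1,2v)$ reads $\chi_v$. From the first six base-$(1/p)$ digits of the rescaled noise at $2v-1$, it also obtains six independent coins of bias $p$.

On a perturbed series, edge number $e=\{u,v\}$ contributes four *jumps* to the score. Each is active when its own coin, at the corresponding vertex, succeeds. The jumps form two pairs:

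$$\big(4e+\chi_u,\ -(4e+1-\chi_v)\big),\qquad \big(4e+3-\chi_u,\ -(4e+2+\chi_v)\big).$$

The first pair has a negative sum exactly when $\chi_u=\chi_v=0$. The second has a negative sum exactly when $\chi_u=\chi_v=1$. Jumps from different pairs have magnitudes in disjoint intervals. So if at most two jumps are active and they do not form a pair, the class does not depend on $\chi$.

At least three jumps are active with probability at most $\binom{4m}{3}p^3\le0.11p^2$. Hence

$$frag(S)=\text{constant}+p^2(1-p)^{4m-2}\cdot(\text{number of uncut edges})+\xi,$$

where $0\le\xi\le0.11p^2$. Since $(1-p)^{4m-2}\ge0.96$, a solution within $\varepsilon=p^2/2$ of the optimum gives a maximum cut.

Here $1/\varepsilon=O(m^6)$. An algorithm with time $n^{O(\varepsilon^{-c})}$ would thus solve the instance in time $2^{O(m^{6c}\log m)}$. The reduction from 3-SAT is polynomial, so this contradicts randomized ETH when $c$ is small enough. □

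These instances use discontinuous features and noise that is tiny compared with the range of the data. They limit what can be proved for the stated classes of classifiers. They do not show that a particular trained network is hard to explain.

## 6. Conclusions and Future Work

For pooled classifiers with a fixed number of classes, polynomially bounded integer features and logarithmic receptive field, ORS can be solved to within $\varepsilon\gamma$ in randomized polynomial time for every fixed $\varepsilon$. No gap condition is needed. Under randomized ETH, the logarithmic bound on the receptive field is best possible.

The authors of [1] suggested pruning nearly identical simplifications during the dynamic program. Theorem 1 gives a notion of similarity under which such pruning is safe: the simplifications should have the same signature, even if they look quite different.

For two classes, the exponent of $N$ in our analysis is of order $\varepsilon^{-17}$. Theorem 4(e) shows, under randomized ETH, that some power of $1/\varepsilon$ is needed, but the right power is open. It is also open whether coarse signatures help in practice. Finally, Rocket uses both dilation and max pooling, so Theorem 4 suggests that guarantees for it will need further assumptions, such as a margin.

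## 7. Appendix

### 7.1. Pseudo code for Stage 1 of Theorem 3(a)

```
Sample noise vectors and build the noisy graph of Lemma 1.
List := { the set of all time steps }
for each choice of scales and each grid T do
    Table := the states at the source, one per residue and anchor
    for each vertex u in topological order do
        for each state s at u, arc uv, and anchor for v do
            s' := s extended by v and its anchor
            update the label and the base in s'
            add each newly completed block and cut to the signature
            if s' has at most Λ/δ heavy blocks then
                keep in Table[s'] the cheapest partial path seen
            end if
        end for
    end for
    add the simplifications stored at the sink to List
end for
return List
```
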